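# Holding the Noise Fixed: Short Proofs of the Binary Remote-Source Identity and Its Adaptive Companion

Claude

*Autonomous unpublished manuscript*

**Classification:** proof-simplification note. The two boxed formulas are taken from [9]. The contribution is a shorter derivation from classical ingredients.

## Abstract

A uniform $d$-bit mechanism is read once per coordinate, with independent errors of probability $p\le 1/2$. The readings are compressed to $b$ bits, and a uniformly chosen coordinate must then be predicted. The main theorem of [9] states that the optimal error is $p+(1-2p)D_d(b)$, with or without randomization, where $D_d(b)$ is the noiseless codebook distortion. We prove it in one paragraph by fixing the noise instead of the observation. No posterior is computed, and randomized strategies need no separate argument. The original proof is already short, so this saving is modest. The saving is larger for the second boxed theorem of [9], on adaptive sampling of two coordinates with one retained bit. There the same method removes the classification of decoders and the reductions to binary testing. It also gives a lower bound, not always sharp, for every dimension and capacity.

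## 1 The problem and the known proofs

The target is Theorem 3.1 of the source note [9], which that note calls its main theorem. It expresses the best prediction risk after noisy observation and compression through a noiseless quantization problem.

The established method conditions on the observation and replaces the loss by its posterior expectation. It goes back to Dobrushin and Tsybakov [3], Berger [2], and Witsenhausen [10]. Kipnis et al. [4, Eqs. (6) and (14)] carry it out for binary sources and attribute the symmetric asymptotic formula to [2, Exercise 3.8]. The expression $p+(1-2p)D$ also occurs as an asymptotic risk in [5]. Kondo et al. [6, Theorem 5] prove the finite noiseless case by passing to deterministic strategies and then to codebooks.

The shortest complete proof of the finite noisy identity that we know is the one in [9]. It finds the posterior of the mechanism, evaluates the conditional loss of each reconstruction, optimizes over deterministic codes, and then rules out a gain from randomization.

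We instead run an arbitrary strategy with its noise word held fixed. The one distributional fact needed is that a translate of a uniform word is uniform. This is the one-time-pad property [8], which Ambainis et al. [1, Lemma 1] use to randomize the input of a random access code. It is also what makes the familiar backward description of the symmetric channel valid. We claim no novelty for it. All citations serve as credit, and no proof below relies on a cited result.

## 2 Operational contract and admissible strategies

Let $d\ge1$ and $0\le b\le d$ be integers, and let $0\le p\le1/2$. Table 1 gives the model of [9], with a random seed added.

| Item | Contract |
|---|---|
| Mechanism | $\Theta$ is uniform on $\{0,1\}^d$. Its coordinates are called ports. |
| Observation | $Y=\Theta\oplus E$, where the $E_j$ are independent Bernoulli($p$) bits. |
| Seed | $S$ contains all private and shared randomness. The variables $\Theta,E,S$ are independent. |
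| Retained state | $Z=e(Y,S)\in[2^b]$. |
| Prediction | Port $j$ is answered by coordinate $j$ of $\widehat\theta(Z,S)\in\{0,1\}^d$. |
| Query | The port $J$ is uniform, independent of $(\Theta,E,S)$, and revealed after encoding. |

Table 1: A strategy is deterministic when its seed is constant.

Write $F(y)=\widehat\theta(e(y,S),S)$. This random map is independent of $(\Theta,E)$, and each of its realizations takes at most $2^b$ values. Conversely, any map of the cube to itself with at most $2^b$ values is a deterministic strategy: store the index of the value. The risk is

$$\mathcal R(F)=\frac1d\sum_{j=1}^d\mathbb P\{F_j(Y)\ne\Theta_j\}=\frac1d\,\mathbb E\,d_{\mathrm H}(\Theta,F(Y)),$$

where $d_{\mathrm H}$ is Hamming distance. Its minimum over deterministic strategies is $\mathcal R_d^*(b,p)$, as in [9, Eq. (4)].

The source motivates this risk by a control task. The query $(C,J,g)$, independent of $(\Theta,E,S)$, also carries a context and a goal. A command $a$ succeeds when $a\oplus g\oplus s(C,J)=\Theta_J$, for a known offset table $s$. Decoders that consult $(C,g)$ are already covered by Table 1. For each $j$, append to the seed an independent draw of $(C,g)$ from its law given $J=j$, and let $\widehat\theta_j$ be the bit $a\oplus g\oplus s(C,j)$ produced for that draw. The failure probability at each port is unchanged.

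## 3 Exact reduction with the noise held fixed

The noiseless codebook distortion is

$$D_d(b)=\min_{\substack{\varnothing\ne\mathcal K\subseteq\{0,1\}^d\\|\mathcal K|\le2^b}}\ \frac1{d2^d}\sum_{y\in\{0,1\}^d}\min_{k\in\mathcal K}d_{\mathrm H}(y,k).\tag{1}$$

**Theorem 3.1** (Remote-source identity; [9, Theorem 3.1])**.** *In the model of Section 2,*

$$\boxed{\mathcal R_d^*(b,p)=p+(1-2p)D_d(b),}$$

*and no randomized strategy has smaller risk.*

*Proof.* Take any strategy $F$, randomized or not. Let $q_j=\mathbb P\{F_j(\Theta)\ne\Theta_j\}$ be its error at port $j$ on noiseless input, and let $q$ be the average of the $q_j$. With $E$ held at any value, $Y=\Theta\oplus E$ is still uniform and independent of $F$, so $F_j(Y)$ differs from $Y_j$ with probability $q_j$. Differing from $Y_j$ is the error when $E_j=0$, and agreeing with it is the error when $E_j=1$. Hence

$$\mathcal R(F)=(1-p)q+p(1-q)=p+(1-2p)q.\tag{2}$$

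Every realization of $F$ has its values in a codebook allowed by (1), so $q=\frac1d\mathbb E\,d_{\mathrm H}(\Theta,F(\Theta))\ge D_d(b)$, with equality for a deterministic nearest-word map to a minimizing codebook. Since $1-2p\ge0$, both claims follow. □

The joint law of the errors never entered the argument.

**Corollary 3.2** (Dependent errors and optimal strategies)**.** *Keep $\Theta,E,S$ independent, but allow any joint law of $E_1,\dots,E_d$ with $\mathbb P\{E_j=1\}=p$ for every $j$. Theorem 3.1 still holds. For $p<1/2$, a strategy is optimal exactly when it is optimal without noise.*

*Proof.* The derivation of (2) uses only these assumptions, and for $p<1/2$ its right side is strictly increasing in $q$. □

## 4 Adaptive sampling without a classification of decoders

Now replace the observation $Y$ by exactly $N\ge0$ probes. At step $t$, the controller selects a port $j_t$ using its seed and earlier readings, and receives $\Theta_{j_t}\oplus X_t$. The $X_t$ are independent Bernoulli($p$) bits, and $\Theta,X,S$ are independent. The noise is thus indexed by time, not by port.

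The transcript is compressed to $Z\in[2^b]$ and then erased. Prediction and loss are as before. For $d=2$ and $b=1$, this is the model of [9, Section 8]. With $|X|$ denoting the number of ones in $X$, put

$$e_N(p)=\mathbb P\{|X|>N/2\}+\tfrac12\mathbb P\{|X|=N/2\}.$$

**Theorem 4.1** (Adaptive sampling; contains [9, Theorem 8.1])**.** *In this model, with $0\le p\le1/2$, every strategy has risk*

$$\mathcal R\ge e_N(p)+\bigl(1-2e_N(p)\bigr)D_d(b).\tag{3}$$

*For $d=2$ and $b=1$, the optimal risk is*

$$\boxed{\mathcal R^*_{2,1,N}(p)=\tfrac14+\tfrac12e_N(p).}$$

*In that case both of the following rules are optimal, however ties are broken.*

*(a) Select ports in any way, retain the majority of all readings, and answer both queries with it.*

*(b) Probe only one port, answer its query with the majority reading, and answer the other with a constant.*

*Proof.* Let $r(x)$ be the risk when the noise is held at $x\in\{0,1\}^N$, and let a bar denote bitwise complement. Then

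$$r(x)\ge D_d(b),\qquad r(x)+r(\bar x)=1.\tag{4}$$

The inequality follows from (1): once noise and seed are fixed, the output is a function of $\Theta$ with at most $2^b$ values. For the equality, fix the seed. By induction on $t$, the runs on $(\theta,x)$ and $(\bar\theta,\bar x)$ select the same ports and receive the same readings. They therefore output the same word, whose distances to $\theta$ and $\bar\theta$ add up to $d$. Average over $\theta$ and the seed.

Let $w(x)=\mathbb P\{X=x\}$. Pair $x$ with $\bar x$ in $\mathcal R=\sum_xw(x)r(x)$, noting that $w(x)=w(\bar x)$ when $|x|=N/2$. The equality in (4) gives

$$\mathcal R=e_N(p)+\sum_{|x|<N/2}\bigl(w(x)-w(\bar x)\bigr)r(x).\tag{5}$$

The coefficients are nonnegative because $p\le1/2$, and their sum is $\mathbb P\{|X|<N/2\}-\mathbb P\{|X|>N/2\}=1-2e_N(p)$. The inequality in (4) now gives (3).

Let $d=2$ and $b=1$. A codebook misses at least two of the four words, so $D_2(1)\ge1/4$ and $\mathcal R\ge\frac14+\frac12e_N(p)$. By (5), equality holds if $r(x)=1/4$ whenever $|x|<N/2$, that is, whenever most readings are correct. For such $x$, rule (a) has loss $0$ on the mechanisms $00,11$ and loss $1/2$ on $01,10$. Rule (b) is always right at the probed port and right half the time at the other. Both have $r(x)=1/4$. □

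The pairing in (5) is the usual overlap calculation of binary testing. Coding theory knows it as the erasure decomposition of a symmetric channel [7]. Here it is applied to the entire time-indexed noise word, so the port-selection rule never has to be analyzed.

**Corollary 4.2** (Unequal channels; contains [9, Proposition 11.1])**.** *Suppose each probe of port $j$ has a fresh independent error of known probability $p_j\in[0,1/2]$, and set $p_*=\min_jp_j$. Then (3) holds with $p_*$ in place of $p$. For $d=2$ and $b=1$, the optimal risk is $\frac14+\frac12e_N(p_*)$, attained by rule (b) at a best port.*

*Proof.* We use the same added-noise step as [9]. If $p_*=1/2$, the channels are already equal. Otherwise, a controller whose ports all have error $p_*$ can imitate port $j$ by flipping its reading with probability $(p_j-p_*)/(1-2p_*)$. These flips belong to the seed, so Theorem 4.1 gives the lower bound. Rule (b) at a best port meets only errors of probability $p_*$. □

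## 5 Interpretation, distinctness, and limits

**What is removed.** Table 2 compares the two sets of proofs.

| Result | Step in [9] | Treatment here |
|---|---|---|
| Main identity | Find the posterior and the conditional loss at each observation | Replaced by the two cases $E_j=0,1$ |
| Main identity | Encode to a nearest codeword | Kept |
| Main identity | Argue separately that deterministic strategies suffice | No separate step, since the codebook bound holds for each seed |
| Adaptive formula | Separate singleton, adjacent, and opposite codebooks | Not needed |
| Adaptive formula | Reduce the last two cases to binary tests, by different arguments | Replaced by the symmetry in (4) |
| Adaptive formula | Invoke Bayes optimality of majority | Not needed |

Table 2: Steps of the original proofs and their replacements.

**Distinctness.** Our proof of Theorem 3.1 rests on the same channel symmetry as the posterior proof. It is a more economical use of that symmetry, not a new principle. The change of conditioning matters more under adaptive sampling. There the posterior depends on the selected ports, whereas every strategy with its noise fixed is simply a noiseless code with at most $2^b$ words.

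**Limits.** Bound (3) need not be sharp outside the stated case. For $d=b=2$, $N=1$, and $p=0$ it equals zero, although the unprobed port forces risk at least $1/4$. All results assume a uniform mechanism and a uniform late query, and they restrict only the state kept after encoding. The streaming and three-coordinate separations of [9] are separate results and are not reproved here.
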